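# Optimal Localized Inference for Large Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a large Ising model must be read to estimate one marginal to accuracy $\varepsilon$. Chen, Peng and Liu showed that a ball of about $\varepsilon^{-\ln d/\ln(1/c)}$ nodes suffices when the degree is at most $d$ and the Dobrushin coefficient is $c<1$. This exponent is unbounded. For Ising models with arbitrary fields, couplings of either sign and non-backtracking coefficient $\rho<1$, we prove that the optimal randomized cost is $\Theta(\varepsilon^{-\gamma})$, where
$$\gamma=\frac{2\ln(d-1)}{\ln(d-1)+2\ln(1/\rho)}<2 .$$
The constant in the upper bound grows only polynomially as $\rho\to1$. At the uniqueness threshold $\rho=1$, the cost is polynomial in $1/\varepsilon$ for all degrees, whereas deterministic algorithms need $\exp(\Omega(\varepsilon^{-2}))$ nodes. For general pairwise models under Dobrushin's condition, a greedily expanded region achieves the same exponent with $c$ in place of $\rho$.

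## 1 Introduction

Graphical models describe joint distributions through local interactions, and a basic task is to compute the marginal of a single variable. When the graph is too large to traverse, one would like an answer whose cost depends on the required accuracy but not on the number of variables.

Chen, Peng and Liu (2017) obtained such a guarantee from Dobrushin's comparison theorem. Their main result (their Theorem 2) shows that a ball of radius about $\ln(1/\varepsilon)/\ln(1/c)$ determines the marginal to within $\varepsilon$. However, the size of this ball can be exponential in $1/(1-c)$. If degrees are unbounded, it can be the whole graph.

In this work we replace the ball by a randomly explored region. We prove three results.

1. For Ising models we achieve the exponent $\gamma$ above, with polynomial dependence on the distance to the threshold, and polynomial cost at the threshold itself (Theorem 2).
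2. Under the Dobrushin condition of Chen, Peng and Liu, we achieve the corresponding exponent for all pairwise models with bounded degree and bounded edge potentials (Theorem 3).
3. For Ising models, the exponent $\gamma$, the use of randomness, and (for unbounded degree) a polynomial dependence on the gap are all necessary (Theorem 4).

**Related Work.** Write $b=d-1$. Truncating the self-avoiding walk tree of Weitz (2006) gives the deterministic exponent $\ln b/\ln(1/\rho)$.

Averaging exact local samples gives exponent 2. Such samplers were developed by Anand and Jerrum (2022) and Liu, Wang and Yin (2025). They were recently extended throughout the strict uniqueness regime by Davies and Tan (2026) and in [ELS], the latter with cost independent of the degree at fixed slack.

Anand et al. (2025) proposed fixing the boundary of a local region to a sample from the model. Chen, Chen, Liu and Zhang (2026) sharpened this method for antiferromagnetic two-spin systems. Their variance bound, of order $(\rho/b)^r$ at depth $r$, is the closest predecessor of our result. We obtain the rate $(\rho^2/b)^r$ and show that no algorithm improves on it.

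| Method | Exponent of $1/\varepsilon$ | $d=4$, couplings at most $1/4$ |
|---|---|---|
| Chen, Peng and Liu | $\ln d/\ln(1/c)$ | 67.5 |
| Weitz | $\ln b/\ln(1/\rho)$ | 3.56 |
| Averaging local samples | $2$ | 2 |
| Rate of Chen, Chen, Liu and Zhang | $2\ln b/\ln(b/\rho)$ | 1.56 |
| This paper (optimal) | $2\ln b/\ln(b/\rho^2)$ | 1.28 |

At the threshold, global samplers are known (Chen, Chen, Yin and Zhang, 2025; Miao, 2026), but their cost grows with the graph. We know of no earlier local algorithm with polynomial cost there.

Our estimators use multilevel Monte Carlo (Giles, 2008), randomized debiasing (Rhee and Glynn, 2015), and linearization of a recursion at a rough estimate (Grill et al., 2019). Related methods for nested expectations appear in Beck, Jentzen and Kruse (2020) and Syed and Wang (2023).

## 2 Background on Graphical Models

A pairwise model on a finite graph, with $q$ states per node and real potentials, is
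$$\mu(x)\propto\exp\Big(\sum_{\langle uv\rangle}\theta_{uv}(x_u,x_v)+\sum_v\theta_v(x_v)\Big).$$
In an Ising model, $x_v=\pm1$, $\theta_{uv}=J_{uv}x_ux_v$ and $\theta_v=h_vx_v$.

A *read* of a node returns its potential, its neighbors and its incident edge potentials. The *cost* of an algorithm is its expected number of reads, counted with repetition. For a query node $i$, an output $\nu$ has *error* at most $\varepsilon$ if
$$\mathbb E\max_k|\nu(x_i=k)-\mu(x_i=k)|^2\le\varepsilon^2 .$$
The expectation is over the algorithm's randomness only. Medians of repeated runs give high-probability guarantees.

Throughout, $0<\varepsilon\le1/2$, $d\ge3$, $b=d-1$, and
$$\gamma(\rho)=\frac{2\ln b}{\ln(b/\rho^2)} .$$

## 3 Localized Inference and Correlation Decay

Let $\|\cdot\|$ denote half the $\ell^1$ norm, and let $\mu_u(\cdot\mid x)$ be the law of $x_u$ given all other variables. Define
$$C_{uv}=\max\{\|\mu_u(\cdot\mid x)-\mu_u(\cdot\mid x')\|:\ x=x'\text{ off }v\}.$$
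Dobrushin's condition is $\max_u\sum_vC_{uv}\le c<1$. Put $D=\sum_{n\ge0}C^n$. Let $\operatorname{osc}_u f$ be the largest change in $f$ caused by changing coordinate $u$.

**Theorem 1** (Dobrushin's comparison theorem; see Föllmer, 1982). *If $\mu$ satisfies Dobrushin's condition, then for every positive distribution $\nu$ and every $f$,*
$$|\mu f-\nu f|\le\sum_{u,v}(\operatorname{osc}_uf)\,D_{uv}\max_x\|\mu_v(\cdot\mid x)-\nu_v(\cdot\mid x)\| .$$

Applying this to two conditional laws on a region $\alpha$ gives the following.

**Corollary 1.** *Let $v\in\alpha$ and $w\notin\alpha$. If two assignments outside $\alpha$ differ only at $w$, the resulting marginals at $v$ are at distance at most $\big((I-C_{\alpha\alpha})^{-1}C_{\alpha w}\big)_v\le D_{vw}$.*

Since the rows of $C^n$ sum to at most $c^n$,
$$\sum_{w:\ \operatorname{dist}(v,w)\ge r}D_{vw}\le\frac{c^r}{1-c}. \tag{1}$$
This is the mechanism behind the distance bound of Chen, Peng and Liu.

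For Ising models we use the non-backtracking condition
$$|J_{uv}|\le1,\qquad \sum_{u\sim v,\ u\ne w}\tanh|J_{uv}|\le\rho\quad\text{for every node }v\text{ and neighbor }w. \tag{2}$$
It places no restriction on fields or signs. It follows from the classical Ising form of Dobrushin's condition, $\sum_u|J_{uv}|\le\rho\le1$. It also follows from $b\tanh\max|J_{uv}|\le\rho\le1$ on graphs of degree at most $d$. In that case $\rho=1$ is the uniqueness threshold of the $d$-regular tree.

## 4 Sampling-based Upper Bound

We work on the self-avoiding walk tree.

**Lemma 1** (Weitz, 2006; Jung and Shah, 2006). *The marginal of $x_i$ in an Ising model equals the root marginal on the tree of self-avoiding walks from $i$. Nodes and edges inherit their fields and couplings. Each step that would close a cycle gives a leaf fixed to $\pm1$, with the sign determined by the walk and a fixed ordering of neighbors.*

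Absorb the fixed leaves into their parents' fields, and discard edges with zero coupling. Given the walk, one read reveals the field $h_v$ and the children of a tree node $v$. Let $t_v$ be the hyperbolic tangent of the coupling from $v$ to its parent. The tree recursion is
$$y_v=h_v+\sum_{u\text{ child of }v}t_uz_u,\qquad z_v=\phi_v(y_v),\qquad \phi_v(y)=\frac{\operatorname{artanh}(t_v\tanh y)}{t_v}, \tag{3}$$
and $\mu(x_i=1)=(1+\tanh y_{\rm root})/2$.

**Theorem 2.** *There is an absolute constant $K$ with the following property. For Ising models satisfying (2), a randomized algorithm estimates any marginal with error at most $\varepsilon$ at cost at most*

*(a)* $\displaystyle\Big(\frac2{1-\rho}\Big)^{K/\gamma}\varepsilon^{-\gamma}$ *with $\gamma=\gamma(\rho)$, if $0<\rho<1$ and the degree is at most $d$;*

*(b)* $\displaystyle\Big(\frac3{1-\rho+\varepsilon^2}\Big)^{K}\varepsilon^{-2}$, *if $\rho\le1$, with no bound on the degree.*

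For $\rho\ge1/2$ we have $\gamma\ge2/3$. The prefactor in (a) is then at most a fixed polynomial in $1/(1-\rho)$, independent of $d$.

The proof, in the appendix, has three stages.

- **A rough estimate without a gap.** Where $|y_v|$ is small, (3) is nearly linear and a random walk can evaluate it. Where it is nonlinear, it also contracts, at a rate comparable to $\min\{1,y_v^2\}$. We make expensive corrections at that same rate, so each walk pays for only a constant number of them in expectation.
- **Removing the bias.** Linearizing at the rough estimate gives an unbiased estimator with cost polynomial in $1/(1-\rho)$.
- **Dividing the budget.** Splitting the budget among children in proportion to a power of $|t_u|$ gives the exponent $\gamma$, with no logarithmic loss.

## 5 Localized Variance Bound and Greedy Expansion

We now consider general pairwise models under Dobrushin's condition. For a region $\alpha\ni i$ with outer boundary $\partial\alpha$, define
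$$a_w=\big((I-C_{\alpha\alpha})^{-1}C_{\alpha w}\big)_i,\qquad w\in\partial\alpha .$$
These weights can be computed by reading $\alpha$ alone. An arbitrary boundary assignment gives error at most $\sum_wa_w$. We show that a sampled assignment gives error of order $(\sum_wa_w^2)^{1/2}$. It therefore suffices to expand until each individual weight is small.

**Algorithm 1** (greedy expansion with a sampled boundary).

1. Let $r$ be the least integer with $q(c^2/b)^r\le(1-c)^2\varepsilon^2$. Set $\alpha=\{i\}$.
2. While some $w\in\partial\alpha$ has $a_w>(c/b)^r$, add it to $\alpha$ and recompute the weights.
3. Draw $\xi$ from the law of $x_{\partial\alpha}$, one node at a time, using Lemma 6 in the appendix.
4. Return the local model $\nu=\mu(x_\alpha\mid x_{\partial\alpha}=\xi)$.

**Theorem 3.** *Suppose $\mu$ has degree at most $d$, satisfies $|\theta_{uv}|\le\beta$, and satisfies Dobrushin's condition with $0<c<1$. Then the marginal of $x_i$ under $\nu$ is unbiased, its error is at most $\varepsilon$, and*
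$$|\alpha|\le\frac{4bq}{(1-c)^3}\,\varepsilon^{-\gamma(c)} .$$
*The total cost, including boundary sampling, is $O_{c,d,q,\beta}(\varepsilon^{-\gamma(c)})$.*

The two exponents are related by
$$\frac1{\gamma(c)}=\frac12+\frac{\ln(1/c)}{\ln b}.$$
Thus $\gamma(c)$ is smaller than both 2 and $\ln d/\ln(1/c)$, for every $c$ and $d$.

### Computational Complexity

In Theorem 2, the recursions that bound reads also bound arithmetic operations and random draws, up to a factor of order the maximum degree. Theorem 3 bounds reads and region size. As in the work of Chen, Peng and Liu, inference inside the region is a separate step. The constant $K$ and the sampling constant in Theorem 3 are very large, and we make no claim of practical efficiency.

## 6 Lower Bounds

The following bounds hold on trees, even when the graph and couplings are known in advance and any node may be read.

**Theorem 4.** *Consider algorithms with error at most $\varepsilon$ on all Ising models satisfying (2), for sufficiently small $\varepsilon$.*

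*(a) For degree at most $d$ and $0<\rho<1$, the worst-case cost is $\Omega_{d,\rho}(\varepsilon^{-\gamma(\rho)})$.*

*(b) For degree at most $d$, deterministic algorithms need $\Omega_{d,\rho}(\varepsilon^{-\ln b/\ln(1/\rho)})$ reads if $0<\rho<1$, and $b^{\Omega(\varepsilon^{-2})}$ reads if $\rho=1$.*

*(c) For unbounded degree and $1/2\le\rho\le1$, the worst-case cost is $\Omega\big(\varepsilon^{-2}/(1-\rho+\varepsilon^2)\big)$.*

The trees used in (a) have Dobrushin coefficient at most $\rho d/b$. So the exponent in Theorem 3 cannot in general be lowered below $\gamma(c(1-1/d))$.

## 7 Conclusion

Below the uniqueness threshold, a marginal query in a bounded-degree Ising model costs $\Theta(\varepsilon^{-\gamma(\rho)})$ reads. At the threshold, randomness reduces the cost from exponential to polynomial. Two gaps remain. For unbounded degree, we only place the critical exponent between 4 and a large constant. For general Dobrushin models, we only place the exponent between $\gamma(c(1-1/d))$ and $\gamma(c)$.

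## Appendix

### Proof of Theorem 2

The letter $K$ denotes absolute constants that may change from line to line. Every occurrence of an estimator uses fresh randomness, and a term is evaluated only if its multiplier is nonzero. The tree is finite, so recursive definitions and inductions run from the leaves upward.

Until the last step, $v$ is a non-root node, so its children satisfy $\sum_u|t_u|\le\rho$. We often drop the subscript $v$. From (3),
$$\phi'(x)=\frac1{1+(1-t_v^2)\sinh^2x},\qquad 0.4\le1-t_v^2\le1 .$$
Writing $g(x)=x-\phi(x)$, we have
$$|\phi|\le2,\qquad|\phi''|\le2,\qquad\tfrac14\min\{1,x^2\}\le g'(x)\le\min\{1,x^2\}. \tag{4}$$

We use three operations on estimators.

- **Child step.** $PX$ chooses child $u$ with probability $|t_u|$ and returns $\operatorname{sgn}(t_u)X(u)$. With the remaining probability it returns 0. Its mean is $\sum_ut_u\mathbb EX(u)$. Its second moment and cost are at most $\rho$ times the respective maxima over the children.
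- **Poisson average.** For real $n>0$, $\operatorname{Avg}_nX$ is the sum of $\operatorname{Poisson}(n)$ copies of $X$, divided by $n$. It has mean $\mathbb EX$, variance $\mathbb EX^2/n$, and $n$ times the cost of $X$.
- **Median of seven.** If $\|Y-y\|_2\le e$, the median $\hat y$ of seven copies satisfies $\Pr(|\hat y-y|>xe)\le35x^{-8}$. Hence $\|\hat y-y\|_6\le3e$.

#### A rough estimate without a gap

**Lemma 2.** *If $\rho\le1$ and $0<e\le1/2$, there is an estimator $\hat y$ with $\|\hat y-y_v\|_6\le e$ and cost at most $e^{-K}$.*

*Proof.* Put $\eta=10^{-7}$, $e_j=2(1-\eta)^j$, $y=y_v$ and $\omega_j=\min\{1,(|y|+e_j)^2\}$. By (4),
$$g'(y+x)\le\omega_j\max\{1,|x|/e_j\}^2. \tag{5}$$

At each node we construct deterministic affine functions $\ell_j$, starting with $\ell_0=0$. Let $(y^j,z^j)$ solve (3) with $\ell_j$ in place of $\phi$. We prove by induction on $j$ that, at every node:

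- **(I1)** $|z^j_v-z_v|\le e_j$, and hence $|y_v^j-y_v|\le e_j$.
- **(I2)** For $j\ge1$, there is an unbiased estimator $X_j$ of $z_v^j-z_v^{j-1}$ with second moment at most $K_1e_j^2$ and cost at most $M^j$.

The absolute constants $\sigma\le1/2$, $K_1\ge4$ and $M\ge16$ will be chosen in that order. The letter $L$ denotes constants that may depend on $\sigma$ and $K_1$ but not on $M$. Statement (I1) holds for $j=0$ by (4). Assume both statements through level $j$.

*Step 1: estimating $y^j$.* Set
$$Y_j=h_v+\sum_{k=1}^j\operatorname{Avg}_{n_k}PX_k,\qquad n_k=2K_1\sigma^{-2}8^{j-k}.$$
This is unbiased for $y^j$. Since $e_k\le2^{j-k}e_j$, its variance is at most $\sigma^2e_j^2$. Its cost is at most $LM^j$. The median $\hat y_j$ of seven copies satisfies
$$\|\hat y_j-y^j\|_6\le3\sigma e_j,\qquad\|\hat y_j-y\|_6\le3e_j. \tag{6}$$

*Step 2: a cheap coin with probability comparable to $\omega_j$.* We construct $B_j\in\{0,1\}$ and $Q_j\ge0$, each at cost at most $L\omega_jM^j$, such that
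$$\kappa_j:=\mathbb EB_j=\Pr(Q_j\ne0)\in[\tfrac78\omega_j,\,128\omega_j],\qquad\mathbb EQ_j=1,\qquad\mathbb EQ_j^2\le2/\omega_j. \tag{7}$$

Write $s_k=2^ke_j$, and note that $s_j\ge2$. For $1\le k\le j$, the estimator $Y_{j-k+1}$ has bias at most $s_k/2$ for $y$, and standard deviation at most $s_k/4$. So the median $T_k$ of $Kk$ copies satisfies $\Pr(|T_k-y|>s_k)\le8^{-k}$.

Let $k^*$ be the largest $k$ with $|T_k|>2s_k$, or 0 if there is none. With $U$ independent and uniform on $[0,1]$, set
$$\pi=\min\{1,64s_{k^*}^2\},\qquad B_j=\mathbf 1[U\le\pi],\qquad Q_j=\mathbf 1[U\le\pi]/\pi .$$
Then $\mathbb EQ_j=1$ and $\mathbb EQ_j^2=\mathbb E[1/\pi]$.

If $k\ge1$ and $s_k\ge|y|$, then $\Pr(k^*=k)\le8^{-k}$. Therefore
$$\mathbb E\pi\le64\max\{e_j,|y|\}^2+64e_j^2\sum_{k\ge1}2^{-k}.$$
Together with $\pi\le1$, this gives $\kappa_j\le128\omega_j$.

If $j=0$ or $|y|\le7e_j$, then $\pi\ge\omega_j$ always. Otherwise, take the largest $k\in[1,j]$ with $3s_k<|y|$. Then $\omega_j\le64s_k^2$, so $\pi\ge4^{-k}\omega_j$ always. With probability at least $1-8^{-k}$ we have $k^*\ge k$, and then $\pi\ge\omega_j$. This proves (7).

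To generate either variable, draw $U$ first and compute only those $T_k$ with $U\le64s_k^2$. The others cannot affect the result. The cost is at most
$$L\sum_{k\ge1}4^ke_j^2\,k\,M^{j-k+1}\le Le_j^2M^j\le L\omega_jM^j,$$
using $M\ge16$ and $e_j^2\le4\omega_j$.

*Step 3: improving the accuracy.* Define
$$\ell_{j+1}(x)=\mathbb E\big[x-g(\hat y_j)-\kappa_j(x-\hat y_j)\big].$$
Its slope is $1-\kappa_j\in[0,1]$, and
$$\ell_{j+1}(y)-\phi(y)=\mathbb EH(\hat y_j-y),\qquad H(u)=\int_0^u\big(\kappa_j-g'(y+x)\big)\,dx .$$

We claim that
$$|H(u)|\le(1-2\eta)\kappa_je_j\qquad\text{for }|u|\le e_j. \tag{8}$$
On the range of integration, $0\le g'\le\omega_j\le8\kappa_j/7$. The integrand thus lies in $[-\kappa_j/7,\kappa_j]$, which settles $|u|\le e_j/2$.

For larger $|u|$, at least half of the interval between $y$ and $y+u$ has absolute value at least $(|y|+e_j)/24$. Indeed, if $|y|\ge2e_j$ this holds on the whole interval, and otherwise it holds outside $(-e_j/8,e_j/8)$. By (4), the mean of $g'$ on the interval is at least $\omega_j/4608\ge2\eta\kappa_j$. This proves (8).

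Take $u=y^j-y$ and $\xi=\hat y_j-y^j$. By (5)–(7),
$$\mathbb E|H(u+\xi)-H(u)|\le\mathbb E\Big[|\xi|\big(\kappa_j+\omega_j(1+|\xi|/e_j)^2\big)\Big]\le K\sigma\kappa_je_j .$$
Choose $\sigma$ with $K\sigma\le\eta$. Then $|\ell_{j+1}(y)-\phi(y)|\le\kappa_je_{j+1}$, and so
$$|z_v^{j+1}-z_v|\le(1-\kappa_j)|y_v^{j+1}-y_v|+\kappa_je_{j+1}.$$
Induction from the leaves gives (I1) at level $j+1$.

*Step 4: estimating the increment.* For $j=0$ we have $\kappa_0=1$ and $\hat y_0=h_v$. So $\ell_1$ is the constant $\phi(h_v)$, and we take $X_1=\phi(h_v)$.

For $j\ge1$,
$$z_v^{j+1}-z_v^j=(\ell_{j+1}-\ell_j)(y^j)+(1-\kappa_j)\sum_ut_u(z_u^{j+1}-z_u^j).$$
The first term on the right is the mean of
$$W=Q_j\big(g(\hat y_{j-1})-g(\hat y_j)\big)-B_j(Y_j-\hat y_j)+B_{j-1}(Y_j-\hat y_{j-1}).$$
Hence $X_{j+1}=W+(1-B_j)PX_{j+1}$ is unbiased.

By (5) and (6), both $g(\hat y_j)-g(y)$ and $g(\hat y_{j-1})-g(y)$ have $L^2$ norm at most $K\omega_je_j$. Using (7) and $\omega_{j-1}\le4\omega_j$, we obtain
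$$\mathbb E|W|\le K\kappa_je_{j+1},\qquad\mathbb EW^2\le K\kappa_je_{j+1}^2,$$
where $K$ does not depend on $K_1$ or $M$. If the second-moment bound in (I2) holds at the children, then
$$\mathbb EX_{j+1}^2\le\Big[\kappa_j\big(K+2K\sqrt{K_1}\big)+(1-\kappa_j)K_1\Big]e_{j+1}^2 .$$
For large $K_1$, this is at most $K_1e_{j+1}^2$.

Each multiplier in $W$ is nonzero with probability at most $K\kappa_j$. Also $1\le e_j^2M^j\le K\kappa_jM^j$. Thus everything at $v$ except the call $PX_{j+1}$ costs at most $L\kappa_jM^j$. That call is made with probability $1-\kappa_j$. Induction from the leaves bounds the total cost by $LM^j$. Choosing $M\ge L$ proves (I2).

Finally, return $\hat y_j$ for the least $j$ with $3e_j\le e$. Since $j\le K\ln(1/e)$, the cost is at most $e^{-K}$. ∎

#### Removing the bias

Write $\Lambda_a(x)=\phi(a)+\phi'(a)(x-a)$ for the tangent at $a$. By (4), $|\Lambda_a(y)-\phi(y)|\le(a-y)^2$. So if $\|\hat y-y\|_4\le e$, and $Y$ is independent of $\hat y$ and unbiased for $y$, then
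$$\mathbb E\Lambda_{\hat y}(Y)=\mathbb E\Lambda_{\hat y}(y),\qquad\operatorname{Var}\Lambda_{\hat y}(Y)\le\operatorname{Var}Y+e^4. \tag{9}$$

**Lemma 3.** *Suppose $\|\hat y-y\|_4\le e$, and $Y$ is unbiased for $y$ with variance at most $e^2$. There is an estimator $R$ with*
$$\mathbb ER=\phi(y)-\mathbb E\Lambda_{\hat y}(y),\qquad\mathbb ER^2\le Ke^4 .$$
*It uses at most one copy of $\hat y$ and, in expectation, at most $K$ copies of $Y$.*

*Proof.* Put $a_0=\hat y$. For $k\ge1$, let $\bar Y_k$ be the mean of $9\cdot4^k$ copies of $Y$, and let $a_k$ be the median of seven copies of $\bar Y_k$. Then $\|a_k-y\|_4\le2^{-k}e$.

Set $R_k=(\Lambda_{a_k}-\Lambda_{a_{k-1}})(\bar Y_k)$. We have
$$|R_k|\le(a_k-y)^2+(a_{k-1}-y)^2+2|a_k-a_{k-1}|\,|\bar Y_k-y|,$$
so $\|R_k\|_2\le K4^{-k}e^2$. The means $\mathbb ER_k$ telescope to the required value.

Draw $k\ge1$ with probability $7\cdot8^{-k}$ and return $8^kR_k/7$. The second moment is at most $Ke^4\sum_k8^k16^{-k}$. The expected number of copies of $Y$ is at most $K\sum_k8^{-k}4^k$. ∎

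From now on, $\delta=1-\rho>0$.

**Lemma 4.** *There is an unbiased estimator $Z$ of $z_v$ with second moment at most $V=K/\delta$ and cost at most $T_1\le(2/\delta)^K$.*

*Proof.* Assume the claim at the children. Take $\hat y$ from Lemma 2, with accuracy $e$ and cost bound $T_0=e^{-K}$. Construct $R$ by Lemma 3 from $Y=h_v+\operatorname{Avg}_{V/e^2}PZ$. Define
$$Z=\Lambda_{\hat y}(h_v+PZ)+\operatorname{Avg}_{e^4}R .$$
By (9), $Z$ is unbiased and $\mathbb EZ^2\le4+\rho V+e^4+K$. This is at most $V$ when $V$ is a sufficiently large multiple of $1/\delta$.

The cost is at most $KT_0+(\rho+KVe^2)T_1$. Take $e$ to be a small multiple of $\delta$, so that $KVe^2\le\delta/2$. Then $T_1=2KT_0/\delta$ closes the induction. ∎

#### Dividing the budget

**Lemma 5.** *Suppose the degree is at most $d$, and put $\chi=2/\gamma(\rho)\ge1$. For every real $n>0$, there is an unbiased estimator $Z(v,n)$ of $z_v$ with variance at most $n^{-\chi}$ and cost at most $(2/\delta)^{K\chi}n$.*

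*Proof.* Let $s=2/(\chi+1)=\ln b/\ln(b/\rho)$. By concavity,
$$\sum_u|t_u|^s\le b^{1-s}\rho^s=1 .$$
The quantity $s\ln(1/\rho)$ is increasing in both $\ln b\ge\ln2$ and $\ln(1/\rho)\ge\delta$, so it is at least $0.4\delta$. Hence $|t_u|^s\le\rho^s\le1-\delta/4$.

For a large absolute constant $K_3$, put
$$n_0=(K_3/\delta)^4,\qquad T=9T_1Vn_0^{\chi-1},\qquad G(n)=\exp\big(-\min\{2,(n_0/n)^{1/4}\}\big).$$
The function $G$ is nondecreasing, with values in $[1/9,1]$. We prove the stronger cost bound $TnG(n)$ from the leaves upward, for all $n$ simultaneously.

For $n\le n_0$, use $\operatorname{Avg}_{Vn^\chi}Z$. It has the required variance and costs at most $T_1Vn^\chi\le TnG(n)$.

For $n>n_0$, first define, for any $m>0$,
$$Y(v,m)=h_v+\sum_ut_uZ(u,m|t_u|^s).$$
This is unbiased for $y_v$. Since $2-s\chi=s$, its variance is at most $m^{-\chi}\sum_u|t_u|^s\le m^{-\chi}$. Its cost is at most $1+TmG((1-\delta/4)m)$.

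Let $\hat y$ be the median of seven copies of $Y(v,n^{3/4})$. Construct $R$ by Lemma 3 from $\hat y$ and $Y(v,n^{3/4})$, with $e=3n^{-3\chi/8}$. Set
$$Z(v,n)=\Lambda_{\hat y}\big(Y(v,n')\big)+R .$$
This is unbiased, with variance at most $n'^{-\chi}+K_2n^{-3\chi/2}$ for an absolute constant $K_2$.

Take $n'=n(1+2K_2n^{-1/2})$. For large $K_3$ we have $2K_2n^{-1/2}\le\delta/8$. Since $\chi\ge1$, the variance is at most
$$n^{-\chi}(1-K_2n^{-1/2})+K_2n^{-\chi-1/2}=n^{-\chi}.$$
Since $(1-\delta/4)n'\le(1-\delta/8)n$ and $TG\ge1$, the cost is at most
$$Tn(1+Kn^{-1/4})\,G\big((1-\delta/8)n\big)\le TnG(n)\,(1+Kn^{-1/4})\exp\big(-K_3n^{-1/4}/32\big).$$
This is at most $TnG(n)$ once $K_3\ge32K$. ∎

#### Completing the proof

Split the root's children into one child and the rest. Each group satisfies $\sum|t_u|\le1$ and, in case (a), $\sum|t_u|^s\le1$. These inequalities suffice to estimate each group's sum $\sum t_uz_u$ from the estimators at the children, as above. The map $y\mapsto(1+\tanh y)/2$ is $\tfrac12$-Lipschitz, so accuracy $\varepsilon$ for each group is enough.

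For (a), use $Y(\cdot,\varepsilon^{-\gamma})$ from the proof of Lemma 5. For (b), use Lemma 2 if $1-\rho\le\varepsilon^2$. Otherwise use $\operatorname{Avg}_{V/\varepsilon^2}PZ$ with Lemma 4. ∎

### Proof of Theorem 3

*Region size.* The ball of radius $r$ about $i$ has at most $3b^r$ nodes. At every stage of the expansion, $a_w\le D_{iw}$. By (1), at most $b^r/(1-c)$ nodes outside the ball can be added. Hence $|\alpha|\le4b^r/(1-c)$. Minimality of $r$ gives $b^r\le bq(1-c)^{-2}\varepsilon^{-\gamma(c)}$, which proves the size bound.

*Error.* At termination, every $a_w$ is at most $(c/b)^r$. Splitting the boundary according to membership in the ball gives
$$\sum_wa_w^2\le3b^r(c/b)^{2r}+(c/b)^r\frac{c^r}{1-c}\le\frac{4(c^2/b)^r}{1-c}. \tag{10}$$

We use the Poincaré inequality under Dobrushin's condition (Wu, 2006), and recall its proof. Let $\Pi$ resample a uniformly chosen one of the $n$ variables. It contracts $\sum_u\operatorname{osc}_uf$ by the factor $1-(1-c)/n$. Applying this to nonconstant eigenfunctions shows that the reversible operator $\Pi$ has spectral gap at least $(1-c)/n$. Therefore
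$$\operatorname{Var}_\mu f\le\frac1{4(1-c)}\sum_u(\operatorname{osc}_uf)^2 .$$

Apply this to $f_k=\mu(x_i=k\mid x_{\partial\alpha})$. Its mean is $\mu(x_i=k)$, and $\operatorname{osc}_wf_k\le a_w$ by Corollary 1. By (10),
$$\sum_k\operatorname{Var}f_k\le\frac{q(c^2/b)^r}{(1-c)^2}\le\varepsilon^2 .$$

*Cost.* Since $|\partial\alpha|\le d|\alpha|$, it remains to sample each boundary node at constant cost. The next lemma is an auxiliary sampler of the kind given in [ELS] and by Davies and Tan (2026), who also correct a deterministic approximation at random. We prove it under our precise hypotheses.

**Lemma 6.** *Under the hypotheses of Theorem 3, given any partial assignment $\tau$ and unassigned node $v$, one can sample exactly from $\mu(x_v\mid\tau)$ at cost $O_{c,d,q,\beta}(1)$.*

*Proof.* Call $p=(v,\tau)$ a task, with answer $z_p=\mu(x_v\mid\tau)$. Fix $\ell$ with $c^\ell/(1-c)\le1/4$. Let $u_1,\dots,u_m$ be the unassigned nodes at distance $\ell$ from $v$.

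The subtasks of $p$ are $(u_j,\tau\cup\xi_{<j})$, over all $j$ and all assignments $\xi_{<j}$ to $u_1,\dots,u_{j-1}$. Their number is at most a constant $N$. Given a vector $\zeta_{p'}\in\mathbb R^q$ with coordinate sum one for each subtask $p'$, define
$$F_p(\zeta)=\sum_\xi\mu(x_v\mid\tau,\xi)\prod_{j=1}^m\zeta_{(u_j,\tau\cup\xi_{<j})}(\xi_j).$$
This map is affine in each vector, and its value has coordinate sum one. It can be computed from the ball of radius $\ell$. By the chain rule, $F_p(z)=z_p$.

At $\zeta=z$, consider the partial derivative in subtask $(u_j,\tau\cup\xi_{<j})$, acting on vectors of sum zero. By Corollary 1, its norm is at most $\mu(\xi_{<j}\mid\tau)D_{vu_j}$. By (1), these norms sum to at most $1/4$.

The degree, number of variables and coefficients of $F_p$ are uniformly bounded. Also, for fixed $k$, the numbers $\mu(x_v=k\mid\tau,\xi)$ are within a factor $\exp(4\beta d)$ of each other. So there is $\eta=\eta(c,d,q,\beta)>0$ such that, over the set $\max_{p'}\|\zeta_{p'}-z_{p'}\|\le5\eta$,
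$$\sum_{p'}\sup_\zeta\|\partial_{p'}F_p(\zeta)\|\le\tfrac12,\qquad F_p(\zeta)\ge0. \tag{11}$$

By Corollary 1 and (1), fixing the unassigned nodes of a sphere of large constant radius gives a computable $z_p^0$ within $\eta$ of $z_p$. Define $z_p^k=F_p(z^{k-1})$. By (11), $\|z_p^k-z_p\|\le2^{-k}\eta$.

We construct two procedures recursively:

- $\operatorname{Diff}(p,k)$ is unbiased for $z_p^k-z_p^{k-1}$, and always has norm at most $4\eta2^{-k}$.
- $\operatorname{Val}(p,j)$, for $0\le j\le\infty$, is unbiased for $z_p^j$, and always lies within $5\eta$ of $z_p$. Here $z_p^\infty=z_p$.

For $\operatorname{Val}(p,j)$, draw $k\ge1$ with probability $2^{-k}$. Return $z_p^0+2^k\operatorname{Diff}(p,k)$ if $k\le j$, and $z_p^0$ otherwise.

Compute $\operatorname{Diff}(p,1)$ exactly. For $k\ge2$, draw $\operatorname{Val}(p',k-1)$ and $\operatorname{Val}(p',k-2)$ independently for every subtask. Order the subtasks. Let $A_{p'}$ be $\partial_{p'}F_p$, evaluated at the level-$(k-1)$ draws for earlier subtasks and the level-$(k-2)$ draws for later ones. With probability $2\|A_{p'}\|$, select $p'$ and return
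$$\frac{A_{p'}\operatorname{Diff}(p',k-1)}{2\|A_{p'}\|}.$$
If no subtask is selected, return 0. The probabilities are valid by (11), and the norm bound follows by induction. Unbiasedness follows from independence, separate affinity, and telescoping $F_p(z^{k-1})-F_p(z^{k-2})$ one subtask at a time.

Let $S_0$ bound the nonrecursive cost of any call. Let $\Gamma_k$ be the largest cost of $\operatorname{Diff}(\cdot,k)$, with $\Gamma_0=0$. Then $S_j=S_0+\sum_{k\le j}2^{-k}\Gamma_k$ bounds the cost of $\operatorname{Val}(\cdot,j)$, and
$$\Gamma_k\le\Gamma_{k-1}+(2N+1)S_{k-1}\le(2N+1)kS_{k-1}.$$
Consequently,
$$S_\infty\le S_0\prod_{k\ge1}\big(1+(2N+1)k2^{-k}\big)<\infty .$$

Finally, evaluate $F_p$ at independent draws $\operatorname{Val}(p',\infty)$. By (11), the result is a probability vector, and its mean is $z_p$. A sample from it has the required law. ∎

### Proof of Theorem 4

For (a) and (b), take the complete $b$-ary tree of depth $r$, with $N=b^r$ leaves and the query at the root. Set $\tanh J=\rho/b$ on every edge, so that (2) holds. Internal fields are zero. Leaf fields lie in $[-h_*,h_*]$, where
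$$h_*^{-2}=2\sum_{k=0}^r\rho^{2k}.$$

By (3), $|y_v|\le h_*\rho^k$ at height $k$. Both $\phi'(y)$ and $\tanh'(y)$ are at least $1-y^2$. So the derivative of $f=\mu(x_i=1)$ in any leaf field is at least
$$\frac12(\rho/b)^r\prod_{k=0}^r(1-h_*^2\rho^{2k})\ge\frac14(\rho/b)^r .$$
Changing one leaf field from $-h_*$ to $h_*$ therefore increases $f$ by at least $\Delta=h_*(\rho/b)^r/2$.

**(a)** Give the leaves independent uniform fields $\pm h_*$. If an algorithm has cost at most $N/4$, then with probability at least $1/2$ it leaves at least $N/2$ leaves unread.

Condition on its randomness and on everything it reads. The unread signs remain independent and uniform, and each has covariance at least $\Delta/2$ with $f$. By Bessel's inequality, the mean squared error is at least
$$\frac12\cdot\frac N2\cdot\frac{\Delta^2}4=\frac{h_*^2}{64}(\rho^2/b)^r\ge\frac{1-\rho^2}{128}(\rho^2/b)^r .$$
Choose the largest $r$ for which the right side exceeds $\varepsilon^2$. The cost must then exceed $N/4=\Omega_{d,\rho}(\varepsilon^{-\gamma(\rho)})$.

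**(b)** Run a deterministic algorithm with all leaf fields equal to $h_*$. If it reads at most $N/2$ leaves, reverse the unread fields. Its output is unchanged, while $f$ changes by at least $N\Delta/2$. Its error on one of the two models is at least $h_*\rho^r/8$.

For $\rho<1$, we have $h_*^2\ge(1-\rho^2)/2$, so we may take $r=\ln(1/\varepsilon)/\ln(1/\rho)-O_\rho(1)$. For $\rho=1$, we have $h_*=(2r+2)^{-1/2}$, so we may take $r=\Omega(\varepsilon^{-2})$.

**(c)** Let $\eta=200\varepsilon\le1/2$ and $\pi=1-\rho+\eta^2$. Use the same trees and couplings, now with $b$ large. The root has field zero. Under the law $\mathcal P_\pm$, all other nodes independently have a field $H$ with
$$\Pr(H=0)=1-\pi,\qquad\Pr(H=1)=\frac{\pi(1\pm\eta)}2,\qquad\Pr(H=-1)=\frac{\pi(1\mp\eta)}2 .$$

As $b\to\infty$, $\phi$ converges uniformly to $\tanh$. By the law of large numbers, under $\mathcal P_+$ the sum $\sum_ut_uz_u$ at height $k$ converges in probability to $m_k$, where $m_0=0$ and $m_{k+1}=\rho\,\mathbb E\tanh(m_k+H)$. While $0\le m_k\le\eta/20$,
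$$m_{k+1}\ge\rho\big((1-\pi)\tanh m_k+\pi\eta/3\big)\ge(1-3\pi)m_k+\pi\eta/6\ge m_k+\pi\eta/60 .$$
Thus $m_r>10\varepsilon$ for some $r$.

For this $r$ and sufficiently large $b$, we have $f>1/2+4\varepsilon$ with probability at least $0.99$ under $\mathcal P_+$. Symmetrically, $f<1/2-4\varepsilon$ with that probability under $\mathcal P_-$. An algorithm with error at most $\varepsilon$ therefore identifies the law with probability at least $0.92$.

By Pinsker's inequality, the relative entropy between its two transcript distributions is at least 1. Each newly read node contributes at most
$$\pi\eta\ln\frac{1+\eta}{1-\eta}\le3\pi\eta^2 .$$
By the chain rule for relative entropy, the expected number of reads is at least $1/(3\pi\eta^2)=\Omega\big(\varepsilon^{-2}/(1-\rho+\varepsilon^2)\big)$. ∎
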